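\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Jen}{\mathcal{J}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\Ash}{\mathsf{A}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hPsi}{\widehat\Psi}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Unrestricted KL-Unbalanced Barycenters of Gaussians\\
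above the Variance Scale:\\
Convexification and Dimension-Free Mixture Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the barycenter of $n$ finite nondegenerate Gaussian measures on $\R^d$ for quadratic two-sided Kullback--Leibler unbalanced transport, minimizing over all finite measures. Let $\sigma^2$ be the largest eigenvalue of the input covariances, let $\tau$ be the smaller marginal penalty, and put $\varepsilon=\sigma/\sqrt\tau$. For $\varepsilon\le1/2$, we prove that a convex-envelope formula on the simplex of Gibbs weights gives the optimal value within a factor $1+C\varepsilon\log(1/\varepsilon)$. A mixture of at most $n$ Gaussian Wasserstein barycenters attains this accuracy. The constant $C$ is universal: it does not depend on $d$, $n$, the weights, the masses, the means, or the condition numbers. The error of the formula can be of order $\varepsilon$, and the logarithm is unnecessary for two inputs or commuting covariances. For small $\varepsilon$ and well-conditioned covariances, every exact barycenter shape is itself close in $W_2$ to a mixture of Wasserstein barycenters. Two consequences hold as $\varepsilon\to0$. For inputs with a common mean, the loss caused by restricting to one Gaussian is the convexification gap. For two well-conditioned inputs of equal weight and mass, the barycenter splits into two Gaussians at a Curie--Weiss threshold.
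\end{abstract}

\section{Introduction}

The Wasserstein barycenter of nondegenerate Gaussian measures is Gaussian~\cite{AC}. This fact turns a minimization over all probability measures into a matrix equation, and it is the reason why Gaussian barycenters remain usable in high dimension. Unbalanced optimal transport (UOT) relaxes the marginal constraints by Kullback--Leibler penalties~\cite{LMS,CPSV}. For two Gaussians the relaxed problem still has a Gaussian solution~\cite{YZpair}, so it is natural to ask for a finite-dimensional description of its barycenters.

The moment-matching argument behind the pairwise result does not provide one. Replacing $q$ by its moment-matched Gaussian lowers $\KL(q\mid\nu)$ when $\nu$ is Gaussian, but in the barycenter problem $\nu$ is the unknown. Yang and Zhang~\cite{YZ} develop the theory in which the barycenter is constrained to be Gaussian. They close by asking how much of that theory survives when the constraint is dropped.

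We answer this question when the penalties exceed the largest input variance $\sigma^2$. In high dimension this is a much weaker requirement than being close to balanced transport. Squared Wasserstein distances between inputs can be of order $d\sigma^2$ even when the means agree, and transport competes with mass variation at penalties of that order. Throughout the range $\tau\gg\sigma^2$, we show that dropping the Gaussian constraint amounts to taking a convex envelope in the space of Gibbs weights. The points supporting the envelope are the components of a nearly optimal Gaussian mixture.

\subsection{Related work and positioning}

The closest work is~\cite{YZ}, from which we take the elimination of the mass and the Gibbs representation. Its results concern the Gaussian-restricted problem. Its large-penalty limit is taken with the data fixed, so that the Gibbs weights become constant. The same authors identify penalties of order $d$ as a critical scale for the pairwise problem~\cite{YZhigh}. Nguyen et al.~\cite{Nguyen} treat a semi-unbalanced model in which the barycenter-side marginal is not relaxed. Gaussianity is preserved there, and the splitting studied below does not arise.

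Existence and multimarginal formulations for unrestricted Hellinger--Kantorovich barycenters are due to Friesecke, Matthes, and Schmitzer~\cite{FMS} and to Chung and Phung~\cite{CP}. For Dirac inputs, \cite{FMS,BMS} show that the barycenter breaks into clusters as the length scale varies. The analogous splitting in rate--distortion theory was analyzed by Rose~\cite{Rose}. Our result says, for the quadratic cost, that Gaussian inputs behave like Dirac masses \emph{in Wasserstein space}. They need not be close to Dirac masses in $\R^d$, and they may all have the same mean. Delon and Desolneux~\cite{DD} also treat Gaussian components as atoms. Their comparison with the true Wasserstein distance has an error given by traces of covariances, which is as large as the cost itself in our regime.

Several tools come from information theory and learning. Convex envelopes on the simplex go back to Witsenhausen and Wyner~\cite{WW}. Conditioning on a few extra observations to remove dependence is the pinning idea of Montanari~\cite{Montanari} and of Raghavendra and Tan~\cite{RT}. We combine it with Talagrand's inequality~\cite{Tal} and with chaining of mutual information in the spirit of Asadi, Abbe, and Verd\'u~\cite{AAV}. Variance inequalities and sampling rates for Gaussian barycenters are proved in~\cite{CMRS,LPRS} under two-sided eigenvalue bounds. We need a sampling estimate without such bounds, and derive it by the follow-the-regularized-leader method~\cite{SS}.

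\subsection{Problem and contributions}

For finite measures, let $\KL(\rho\mid\eta)=\int(r\log r-r+1)\,d\eta$ if $\rho=r\eta$, and $+\infty$ if $\rho\not\ll\eta$. Given $\tau_0,\tau_1>0$, set
\[
\UU(\alpha,\beta)=\inf_{\Pi\ge0}\Bigl\{\int|x-y|^2\,d\Pi+\tau_0\KL(\Pi_0\mid\alpha)+\tau_1\KL(\Pi_1\mid\beta)\Bigr\},
\]
where $\Pi_0,\Pi_1$ are the marginals of $\Pi$. The inputs are $\alpha_i=a_i\mu_i$, with $a_i>0$, $\mu_i=\N(m_i,\Sigma_i)$, and $\Sigma_i\succ0$. The weights $\lambda_1,\dots,\lambda_n>0$ sum to one. We study
\begin{equation}\label{eq:problem}
\FF_*=\inf_{\beta\in\mathcal M_+(\R^d)}\FF(\beta),\qquad
\FF(\beta)=\sum_{i=1}^n\lambda_i\UU(\alpha_i,\beta).
\end{equation}
As in~\cite{YZ}, write
\[
s=\tau_0+\tau_1,\quad \theta=\frac{\tau_0}{s},\quad
\bar a=\sum_i\lambda_ia_i,\quad Z_0=\sum_i\lambda_ia_i^\theta,\quad
\pi_i=\frac{\lambda_ia_i^\theta}{Z_0}.
\]
The accuracy of our results is governed by
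\[
\sigma^2=\max_i\norm{\Sigma_i}_{\rm op},\quad
\tau=\min\{\tau_0,\tau_1\},\quad
\varepsilon=\frac{\sigma}{\sqrt\tau},\quad
\delta=\varepsilon\log\Bigl(2+\frac1\varepsilon\Bigr)+\varepsilon^2 .
\]
For $\omega$ in the probability simplex $\Delta_n$, let $\nu_\omega$ be the Wasserstein barycenter of the $\mu_i$ with weights $\omega$, and define
\begin{equation}\label{eq:g}
\VV(\omega)=\sum_i\omega_iW_2^2(\mu_i,\nu_\omega),\qquad
g(\omega)=\VV(\omega)+\tau_1\KL(\omega\mid\pi).
\end{equation}
With $g^{**}$ denoting the convex envelope of $g$ on $\Delta_n$, put
\begin{equation}\label{eq:hat}
\hPsi=\min_{w\in\Delta_n}\bigl\{g^{**}(w)+\tau_0\KL(w\mid\pi)\bigr\},\qquad
h(t)=\tau_0\bigl(\bar a-Z_0^{1/\theta}e^{-t/\tau_0}\bigr).
\end{equation}
We obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item \emph{Convexification.} The minimization in \eqref{eq:hat} produces a mixture $\widehat\beta$ of at most $n$ Gaussians such that
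\[
\FF_*\le\FF(\widehat\beta)\le h(\hPsi)\le(1+C\delta)\,\FF_*
\]
with a universal constant $C$ (Theorem~\ref{thm:main}). As $\varepsilon\to0$, the last inequality is optimal up to the logarithm (Proposition~\ref{prop:sharp}).
\item \emph{Exact barycenters.} If $\varepsilon$ is small and all $\Sigma_i\succeq\chi^{-1}\sigma^2\Id$, every normalized minimizer of \eqref{eq:problem} is within squared $W_2$-distance $C\sqrt\chi\,\delta\,\VV(\pi)$ of a mixture of the $\nu_\omega$ (Theorem~\ref{thm:shape}).
\item \emph{Validity of the Gaussian restriction.} For inputs with a common mean, the restricted problem is described, within a factor $1+4\varepsilon^2$, by \eqref{eq:hat} with $g$ in place of $g^{**}$ (Theorem~\ref{thm:price}). For two well-conditioned inputs with $\pi_1=\pi_2$, the exact barycenter splits at $W_2^2(\mu_1,\mu_2)=2\tau_1$ in the limit $\varepsilon\to0$ (Theorem~\ref{thm:split}).
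\item \emph{Other regimes.} For fixed $n$, $\pi$, and $\theta$, the formula is asymptotically exact at all penalty scales simultaneously when the mutual distances of the inputs are large compared with $\sigma$ (Corollary~\ref{cor:all}). An $n$-dependent version holds for non-Gaussian inputs satisfying Talagrand's inequality (Proposition~\ref{prop:T2}).
\end{enumerate}

Section~\ref{sec:var} rewrites the problem in terms of a random label and introduces its replicas. Section~\ref{sec:gauss} collects the Gaussian estimates. Section~\ref{sec:main} proves the main theorems, and Section~\ref{sec:conseq} derives (iii) and (iv). Throughout, $C$ denotes a universal constant whose value may change from line to line.

\section{Variational structure and replicas}\label{sec:var}

In this section the $\mu_i$ may be arbitrary probability measures with finite second moment. Wasserstein barycenters then exist~\cite{AC}, and $\nu_\omega$ denotes any one of them.

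\subsection{Mass profiling and information representation}

For probability measures $\mu,\nu$, let $\Ash(\mu,\nu)$ be the infimum defining $\UU(\mu,\nu)$, restricted to plans of mass one. It is finite, as one sees by conditioning $\mu\otimes\nu$ on a product of large balls. Define the shape energy and its optimal value by
\[
\Psi(\nu)=-s\log\sum_i\pi_ie^{-\Ash(\mu_i,\nu)/s},\qquad
\Psi_*=\inf_{\nu\in\mathcal P(\R^d)}\Psi(\nu).
\]
The mass computations of \cite[Proposition~2.2 and Theorem~3.1]{YZ} do not use Gaussianity. Indeed, minimizing over the mass $M$ of the plan, with the identity $\KL(Mp\mid a\mu)=M\KL(p\mid\mu)+M\log(M/a)-M+a$, gives
$\UU(a\mu,b\nu)=\tau_0a+\tau_1b-sa^\theta b^{1-\theta}e^{-\Ash(\mu,\nu)/s}$. Hence
\begin{equation}\label{eq:profile}
\FF(b\nu)=\tau_0\bar a+\tau_1b-sZ_0b^{1-\theta}e^{-\Psi(\nu)/s},\qquad
\min_{b\ge0}\FF(b\nu)=h(\Psi(\nu)),
\end{equation}
and the unique minimizing mass is $Z_0^{1/\theta}e^{-\Psi(\nu)/\tau_0}$. The function $h$ is strictly increasing and concave, and $h(0)\ge0$ by Jensen's inequality. Therefore
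\begin{equation}\label{eq:h}
\FF_*=h(\Psi_*),\qquad h(ct)\le c\,h(t)\quad(c\ge1,\ t\ge0).
\end{equation}
It suffices to prove multiplicative bounds for $\Psi_*$.

A \emph{triple} is a random element $(S,X,Y)$ of $\{1,\dots,n\}\times\R^d\times\R^d$. We attach to it the quantities
\[
w=\law(S),\quad D=\E|X-Y|^2,\quad
K=\E\,\KL\bigl(\law(X\mid S)\mid\mu_S\bigr),\quad \iota_0=\MI(S;Y),
\]
where $\MI$ is mutual information, and the energy
\begin{equation}\label{eq:J}
\Jen=D+\tau_0K+\tau_1\iota_0+s\KL(w\mid\pi).
\end{equation}

\begin{proposition}\label{prop:triple}
One has $\Psi_*=\min\Jen$. The minimizers of $\Psi$ are exactly the laws of $Y$ in optimal triples. In particular, \eqref{eq:problem} has a minimizer.
\end{proposition}

\begin{proof}
The Gibbs variational formula gives $\Psi(\nu)=\min_w\{\sum_iw_i\Ash(\mu_i,\nu)+s\KL(w\mid\pi)\}$. A choice of $w$ and of one plan for each $i$ is the law of a triple, and
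\[
\sum_iw_i\KL\bigl(\law(Y\mid S=i)\mid\nu\bigr)=\iota_0+\KL(\law(Y)\mid\nu).
\]
Consequently,
\begin{equation}\label{eq:PsiJ}
\Psi(\nu)=\inf_{(S,X,Y)}\bigl\{\Jen+\tau_1\KL(\law(Y)\mid\nu)\bigr\}.
\end{equation}
With $P^0=\sum_i\pi_i\delta_i\otimes\mu_i$, the chain rule yields
\[
\Jen=D+\tau_0\KL\bigl(\law(S,X)\mid P^0\bigr)+\tau_1\KL\bigl(\law(S,Y)\mid\pi\otimes\law(Y)\bigr).
\]
All three terms, and the extra term in \eqref{eq:PsiJ}, are weakly lower semicontinuous. On a sublevel set of $\Jen$, the second term makes the laws of $X$ tight, and the first then makes the laws of $Y$ tight. Thus $\inf\Jen$ and the infimum in \eqref{eq:PsiJ} are attained. The assertions now follow from \eqref{eq:PsiJ} and \eqref{eq:profile}.
\end{proof}

\subsection{The convexified Gibbs problem}

The function $\VV$ is concave, being an infimum of linear functions. It is Lipschitz because that infimum can be restricted to a $W_2$-bounded set. Hence $g$ is continuous. For a random weight vector $\Omega\in\Delta_n$, let
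\[
\GG(\Omega)=\E g(\Omega)+\tau_0\KL(\E\Omega\mid\pi).
\]
By the definition of the convex envelope, $\hPsi=\min_\Omega\GG(\Omega)$. Some minimizer takes at most $n$ values. Indeed, $(w,g^{**}(w))$ is a boundary point of the compact convex hull of the graph of $g$ in an $n$-dimensional affine space, and Carath\'eodory's theorem applies in a supporting hyperplane.

\begin{lemma}\label{lem:posterior}
\begin{enumerate}[label=(\alph*)]
\item If $S$ has law $w$, $\Xi$ is any random variable, and $\Omega=\law(S\mid\Xi)$, then
\[
\GG(\Omega)=\E\VV(\Omega)+\tau_1\MI(S;\Xi)+s\KL(w\mid\pi).
\]
\item If $\Omega$ takes finitely many values, the mixture $\E\nu_\Omega$ satisfies $\Psi(\E\nu_\Omega)\le\GG(\Omega)$. In particular, $\Psi_*\le\hPsi\le\VV(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\E\Omega=w$ and $\E\KL(\Omega\mid\pi)=\MI(S;\Xi)+\KL(w\mid\pi)$.

For (b), draw $S$ with conditional law $\Omega$. Given $(S,\Omega)$, let $(X,Y)$ be an optimal coupling of $\mu_S$ and $\nu_\Omega$. Then $K=0$, $D=\E\VV(\Omega)$, and $\law(Y)=\E\nu_\Omega$. Since $S$ and $Y$ are independent given $\Omega$, we have $\iota_0\le\MI(S;\Omega)$. Apply (a) and \eqref{eq:PsiJ}. The last inequality is the choice $\Omega\equiv\pi$.
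\end{proof}

\subsection{Replicas of the label}

Fix an optimal triple. Since $K<\infty$, the Gaussian inputs and the inputs of Proposition~\ref{prop:T2} below give $X$, and hence $Y$, a finite second moment. Set
\begin{equation}\label{eq:Gamma}
\Omega=\law(S\mid Y),\qquad V=\E\VV(\Omega),\qquad \Gamma=V-D.
\end{equation}
Lemma~\ref{lem:posterior} and \eqref{eq:J} give
\begin{equation}\label{eq:gap}
\Psi_*\le\hPsi\le\GG(\Omega)=\Psi_*+\Gamma-\tau_0K .
\end{equation}
Our task is to bound $\Gamma$. Conditioning on $Y$ may determine $X$ up to finitely many values, so we reveal $Y$ only through sampled labels.

Let $(S_j,X_j)_{j\ge1}$ be conditionally independent given $Y$, each with the conditional law of $(S,X)$. Write $\bS_k=(S_1,\dots,S_k)$, and let $\widehat\omega_k\in\Delta_n$ be the empirical distribution of these labels. For $k\ge1$, define
\begin{align*}
v_k&=\E\VV(\widehat\omega_k),&
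r_k&=\E\VV\bigl(\law(S_{k+1}\mid\bS_k)\bigr),\\
\iota_k&=\MI(S_{k+1};Y\mid\bS_k),&
H_k&=\E\,\KL\bigl(\law(X_1\mid\bS_k)\mid\mu_{S_1}\bigr).
\end{align*}
Equivalently, $r_k$ is the least value of $\E W_2^2(\mu_{S_{k+1}},N)$ over probability measures $N$ that are functions of $\bS_k$.

\begin{lemma}\label{lem:replica}
The sequence $v_k$ is nondecreasing, $r_k$ is nonincreasing, and $v_k\le V\le r_k$. Moreover, $\MI(S_{k+1};\bS_k)=\iota_0-\iota_k$, and
\begin{equation}\label{eq:H}
H_k\le K+\sum_{j=1}^{k-1}\iota_j\le K+(n-1)\log k .
\end{equation}
\end{lemma}

\begin{proof}
The vector $\widehat\omega_{k+1}$ is the average of its leave-one-out versions. Also $\E[\widehat\omega_k\mid Y]=\Omega$ and $\law(S_{k+1}\mid\bS_k)=\E[\Omega\mid\bS_k]$. The first assertions follow from these facts and the concavity of $\VV$.

Conditional independence gives $\iota_0=\MI(S_{k+1};Y,\bS_k)=\MI(S_{k+1};\bS_k)+\iota_k$. By data processing and the chain rule,
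\[
H_k-K=\MI(X_1;S_2,\dots,S_k\mid S_1)\le\MI(Y;S_2,\dots,S_k\mid S_1)=\sum_{j=1}^{k-1}\iota_j .
\]
The last mutual information is unchanged when $(S_2,\dots,S_k)$ is replaced by its vector of label counts. That vector takes at most $k^{n-1}$ values.
\end{proof}

\section{Gaussian estimates}\label{sec:gauss}

The inputs are now Gaussian. Let $\gamma=\N(0,\Id)$. Talagrand's inequality~\cite{Tal} states that $W_2^2(p,\gamma)\le2\KL(p\mid\gamma)$. After an affine change of variables it gives
\begin{equation}\label{eq:T2}
W_2^2(p,\mu)\le2\sigma^2\KL(p\mid\mu)\qquad(p\in\mathcal P(\R^d))
\end{equation}
for every nondegenerate Gaussian $\mu$ with covariance at most $\sigma^2\Id$.

\subsection{Transport potentials and variance inequalities}

Let $\mu=\N(m_0,B^2)$ and $\nu=\N(m,\Sigma)$, with $B,\Sigma\succ0$. Put
\[
R=(B\Sigma B)^{1/2},\qquad T=BR^{-1}B,\qquad \mathsf t(z)=m+B^{-1}Rz .
\]
Then $T\Sigma T=B^2$ and $W_2^2(\mu,\nu)=|m_0-m|^2+\tr(B^2+\Sigma-2R)$; see~\cite{BJL}. The map $\mathsf t$ sends $\gamma$ to $\nu$ and has Lipschitz constant $\norm\Sigma_{\rm op}^{1/2}$. Define
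\begin{align*}
f(z)&=|m_0-m|^2+2\langle B(m_0-m),z\rangle+\langle z,(B^2-R)z\rangle,\\
\phi(y)&=-2\langle m_0-m,y-m\rangle+\langle y-m,(\Id-T)(y-m)\rangle .
\end{align*}
With $|x|_T^2=\langle x,Tx\rangle$, expansion of the squares shows that
\begin{equation}\label{eq:square}
|m_0+Bz-y|^2=f(z)+\phi(y)+|y-\mathsf t(z)|_T^2\qquad(y,z\in\R^d).
\end{equation}
The last term vanishes for $y=\mathsf t(z)$, so $W_2^2(\mu,\nu)=\int f\,d\gamma+\int\phi\,d\nu$. Integrating \eqref{eq:square} against an optimal coupling of $\mu$ and any $\nu'\in\mathcal P_2(\R^d)$ gives
\begin{equation}\label{eq:above}
W_2^2(\mu,\nu')\ge W_2^2(\mu,\nu)+\int\phi\,d(\nu'-\nu)+\lambda_{\min}(T)\,W_2^2(\nu,\nu').
\end{equation}
This is the dual argument for variance inequalities used in~\cite{CMRS}.

For $\mu=\mu_i$, we write $B_i=\Sigma_i^{1/2}$ and denote the objects above by $R_i^\nu,T_i^\nu,\mathsf t_i^\nu,f_i^\nu,\phi_i^\nu$. By \cite{AC,AE}, the barycenter $\nu=\nu_\omega$ is unique, is a nondegenerate Gaussian $\N(m,\Sigma)$, and satisfies
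\begin{equation}\label{eq:bary}
m=\sum_i\omega_im_i,\qquad \sum_i\omega_iT_i^\nu=\Id .
\end{equation}

\begin{lemma}\label{lem:bary}
Let $\nu=\nu_\omega=\N(m,\Sigma)$, and let $\nu'=\N(m',\Sigma')$ be nondegenerate.
\begin{enumerate}[label=(\alph*)]
\item One has $\Sigma\preceq\sigma^2\Id$, $0\prec R_i^\nu\preceq\sigma^2\Id$, and $T_i^\nu\succeq B_i/\sigma$ for every $i$.
\item One has $\sum_i\omega_i\phi_i^\nu=0$ and $\sum_i\omega_i\int f_i^\nu\,d\gamma=\VV(\omega)$.
\item The excess cost of $\nu'$ satisfies
\[
\sum_i\omega_iW_2^2(\mu_i,\nu')-\VV(\omega)\ge|m'-m|^2+\frac1{\sigma^2}\sum_i\omega_i\norm{R_i^{\nu'}-R_i^\nu}_F^2 .
\]
\item If all $\Sigma_i\succeq\chi^{-1}\sigma^2\Id$, the same excess is at least $\chi^{-1/2}W_2^2(\nu,\nu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscript $\nu$ and write $R_i'=R_i^{\nu'}$. By \eqref{eq:bary},
\[
\sum_i\omega_i\Sigma_i-\Sigma=\sum_i\omega_i(T_i-\Id)\Sigma(T_i-\Id)\succeq0 .
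\]
Thus $\Sigma\preceq\sigma^2\Id$. Operator monotonicity of the square root gives $R_i\preceq\sigma B_i$, and (a) follows. Part (b) is immediate from \eqref{eq:bary} and the formula following \eqref{eq:square}.

For (c), note that $\tr(R_i^{-1}R_i'^2)=\tr(T_i\Sigma')$ and $\tr R_i=\tr(T_i\Sigma)$. Therefore
\begin{align*}
W_2^2(\mu_i,\nu')-W_2^2(\mu_i,\nu)
={}&|m_i-m'|^2-|m_i-m|^2+\tr\bigl[(\Id-T_i)(\Sigma'-\Sigma)\bigr]\\
&+\tr\bigl[R_i^{-1}(R_i'-R_i)^2\bigr].
\end{align*}
Average over $i$, using \eqref{eq:bary} and $R_i^{-1}\succeq\sigma^{-2}\Id$. For (d), average \eqref{eq:above} and use (a) and (b).
\end{proof}

Part (c) controls the potentials $f_i^\nu$ without any lower eigenvalue bound. Uniqueness and the bound in (a) also show that $\omega\mapsto\nu_\omega$ is continuous.

\subsection{Quadratic forms under an entropy bound}

\begin{lemma}\label{lem:quad}
Let $\Xi$ take finitely many values, and let $\zeta$ be a random vector with $H=\E\,\KL(\law(\zeta\mid\Xi)\mid\gamma)<\infty$. Let a vector $b$ and a symmetric matrix $Q$ be functions of $\Xi$, with $\norm Q_{\rm op}\le\sigma^2$. If $a=\E(2|b|^2+\norm Q_F^2)$, then
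\[
\bigl|\E\bigl[2\langle b,\zeta\rangle+\langle\zeta,Q\zeta\rangle-\tr Q\bigr]\bigr|\le2\sqrt{aH}+2\sigma^2H .
\]
\end{lemma}

\begin{proof}
Let $q(z)=2\langle b,z\rangle+\langle z,Qz\rangle-\tr Q$ and $0<t<1/(2\sigma^2)$. In an eigenbasis of $Q$, with eigenvalues $c_j$, the usual Gaussian computation (see~\cite{LM}) gives
\[
\log\int e^{tq}\,d\gamma=\sum_j\Bigl[-tc_j-\tfrac12\log(1-2tc_j)+\frac{2t^2b_j^2}{1-2tc_j}\Bigr]
\le\frac{t^2(2|b|^2+\norm Q_F^2)}{1-2t\sigma^2}.
\]
Apply the entropy inequality conditionally on $\Xi$ and take expectations. This yields $\E q(\zeta)\le H/t+ta/(1-2t\sigma^2)$. For $1/t=2\sigma^2+x$, the right side equals $2\sigma^2H+xH+a/x$. Optimize over $x>0$, and repeat with $-q$.
\end{proof}

\subsection{Sequential prediction}

The next estimate compares the in-sample cost $v_k$ with the prediction cost $r_k$. Its proof uses the arithmetic mean of sampled covariances as a regularizer. Below that mean, the squared distance to it is strongly convex with a universal modulus.

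\begin{lemma}\label{lem:predict}
For every $k\ge1$, one has $r_k-v_k\le20V/\sqrt k$.
\end{lemma}

\begin{proof}
We first prove
\begin{equation}\label{eq:predict}
r_{2k}\le\bigl(1+11/\sqrt k\bigr)v_{2k}.
\end{equation}
Let $\bar m$ and $\bar\Sigma$ be the averages of $m_{S_j}$ and $\Sigma_{S_j}$ over $j\le k$. Set
\[
\bar\nu=\N(\bar m,\bar\Sigma),\qquad
\mathcal K=\{\N(m,\Sigma):m\in\R^d,\ 0\preceq\Sigma\preceq\bar\Sigma\}.
\]
In this proof, convexity refers to the coordinates $(m,\Sigma)$.

\emph{Step 1: strong convexity.}
Take $\nu^0,\nu^1\in\mathcal K$, and let $\nu^t$ be their linear interpolation in these coordinates. We claim that
\begin{equation}\label{eq:strong}
W_2^2(\bar\nu,\nu^t)\le(1-t)W_2^2(\bar\nu,\nu^0)+tW_2^2(\bar\nu,\nu^1)-t(1-t)W_2^2(\nu^0,\nu^1).
\end{equation}
The mean parts satisfy this with equality, so we may center all the measures. By continuity we may also assume that they are nondegenerate.

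Apply \eqref{eq:above} with $\mu=\bar\nu$, $\nu=\nu^t$, and $\nu'=\nu^0,\nu^1$. The covariance of $\nu^t$ is at most $\bar\Sigma=B^2$. Hence $R\preceq B^2$ and $T\succeq\Id$. When the two inequalities are averaged with weights $1-t$ and $t$, the terms containing $\phi$ cancel. The inequality $(1-t)x^2+ty^2\ge t(1-t)(x+y)^2$ and the triangle inequality give \eqref{eq:strong}. The same argument, using only $T\succeq0$, shows that $W_2^2$ is convex in each Gaussian argument.

\emph{Step 2: regularized predictors.}
Let $\eta=\sqrt k$. For $k\le l\le2k$, let $N_l$ minimize over $\mathcal K$ the function
\[
L_l(\nu)=\eta W_2^2(\bar\nu,\nu)+\sum_{j=k+1}^lW_2^2(\mu_{S_j},\nu).
\]
The minimizer exists by continuity and coercivity, and it is a function of $\bS_l$. Letting $t\downarrow0$ in the strong convexity inequality for $L_l$ gives
$L_l(\nu)\ge L_l(N_l)+\eta W_2^2(\nu,N_l)$ on $\mathcal K$. Since $\eta x^2+y^2\ge\frac{\eta}{1+\eta}(x+y)^2$, it follows that
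\[
L_{l+1}(N_{l+1})\ge L_l(N_l)+\frac\eta{1+\eta}W_2^2(\mu_{S_{l+1}},N_l)\qquad(k\le l<2k).
\]
We sum these inequalities and use $L_k(N_k)=0$ and $r_l\ge r_{2k}$ to obtain
\begin{equation}\label{eq:regret}
\frac{\eta}{1+\eta}\,k\,r_{2k}\le\E\min_{\mathcal K}L_{2k}.
\end{equation}

\emph{Step 3: a competitor in $\mathcal K$.}
Let $\nu=\N(m,\Sigma)$ be the barycenter with weights $\widehat\omega_{2k}$. Given $\bS_{2k}$, draw $Z\sim\N(0,\Sigma)$ and set
\[
U_j=m_{S_j}+T^\nu_{S_j}Z\quad(j\le2k),\qquad \bar U=\frac1k\sum_{j\le k}U_j .
\]
Conditionally on $\bS_{2k}$, the vector $U_j$ has law $\mu_{S_j}$. The conditional law $\nu'$ of $\bar U$ is Gaussian, and its covariance is at most $\bar\Sigma$ by Jensen's inequality. Thus $\nu'\in\mathcal K$.

The vectors $U_j-m-Z$ are exchangeable, sum to zero by \eqref{eq:bary}, and have mean square $v_{2k}$. Their pairwise inner products therefore have expectation $-v_{2k}/(2k-1)$. With $v'=2kv_{2k}/(2k-1)$, this gives
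\[
\E|U_j-\bar U|^2=
\begin{cases}(1-1/k)\,v',&j\le k,\\ (1+1/k)\,v',&j>k.\end{cases}
\]
By convexity, $W_2^2(\bar\nu,\nu')\le k^{-1}\sum_{j\le k}W_2^2(\mu_{S_j},\nu')$. Hence $\E L_{2k}(\nu')\le(\eta+k+1)v'$. Inserting this in \eqref{eq:regret}, with $x=k^{-1/2}\le1$, yields
\[
r_{2k}\le(1+x)^2(1+2x)v_{2k}\le(1+11x)v_{2k}.
\]
This proves \eqref{eq:predict}.

Since $v_{2k}\le V$, the lemma follows for even indices, with constant $11\sqrt2$. For odd $k\ge3$, monotonicity gives $r_k-v_k\le r_{k-1}-v_{k-1}\le11\sqrt3\,V/\sqrt k$. Finally, $r_1\le\E W_2^2(\mu_{S_1},\mu_{S_2})\le4V$ by the triangle inequality through $\nu_\Omega$.
\end{proof}

\section{Convexification and mixture approximation}\label{sec:main}

\subsection{The multiscale estimate}

We keep the optimal triple and its replicas. Write
\[
\zeta_j=B_{S_j}^{-1}(X_j-m_{S_j}),\qquad \nu_k=\nu_{\widehat\omega_k},\qquad
\rho_k=\E\bigl|Y-\mathsf t_{S_1}^{\nu_k}(\zeta_1)\bigr|^2_{T_{S_1}^{\nu_k}} .
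\]
Note that $H_k=\E\,\KL(\law(\zeta_1\mid\bS_k)\mid\gamma)$.

\begin{proposition}\label{prop:core}
There is a universal $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then for some integer $M\ge1$,
\begin{equation}\label{eq:core}
\Gamma+\rho_M+\sigma^2H_M+(V-v_M)\le C\delta D .
\end{equation}
All four terms on the left are nonnegative.
\end{proposition}

\begin{proof}
\emph{Step 1: optimality limits the information in the labels.}
By \eqref{eq:gap}, $0\le\tau_0K\le\Gamma$. Apply Lemma~\ref{lem:posterior}(a) to the pair $(S_{k+1},\bS_k)$. Together with Lemma~\ref{lem:replica}, it gives
\[
\Psi_*\le\hPsi\le r_k+\tau_1(\iota_0-\iota_k)+s\KL(w\mid\pi)
=\Psi_*+r_k-D-\tau_0K-\tau_1\iota_k .
\]
Thus $\tau_1\iota_k\le r_k-D\le\Gamma+20V/\sqrt k$, by Lemma~\ref{lem:predict}. Summing in \eqref{eq:H}, we obtain
\begin{equation}\label{eq:budget}
\sigma^2H_k\le\varepsilon^2\bigl(k\Gamma+40V\sqrt k\bigr).
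\end{equation}

\emph{Step 2: a dual identity for the sample.}
Apply \eqref{eq:square} with $\mu=\mu_{S_j}$, $\nu=\nu_k$, $z=\zeta_j$, and $y=Y$, and average over $j\le k$. The terms $\phi_{S_j}^{\nu_k}(Y)$ cancel by Lemma~\ref{lem:bary}(b). Exchangeability then gives
\[
D=\E f_{S_1}^{\nu_k}(\zeta_1)+\rho_k,\qquad v_k=\E\int f_{S_1}^{\nu_k}\,d\gamma .
\]
Put $q_k=f_{S_1}^{\nu_k}-\int f_{S_1}^{\nu_k}\,d\gamma$ and $e_k=-\E q_k(\zeta_1)$. Then
\begin{equation}\label{eq:identity}
\Gamma+\rho_k=(V-v_k)+e_k .
\end{equation}
Since $\nu_1=\mu_{S_1}$, we have $q_1=0$ and $e_1=0$.

\emph{Step 3: doubling the sample.}
The polynomial $q_{2k}-q_k$ has the form considered in Lemma~\ref{lem:quad}, with $\Xi=\bS_{2k}$ and
\[
b=B_{S_1}\bigl(m(\nu_k)-m(\nu_{2k})\bigr),\qquad Q=R_{S_1}^{\nu_k}-R_{S_1}^{\nu_{2k}} .
\]
Here $m(\cdot)$ denotes the mean. Lemma~\ref{lem:bary}(a) gives $\norm Q_{\rm op}\le\sigma^2$.

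Use Lemma~\ref{lem:bary}(c) with $\omega=\widehat\omega_k$ and $\nu'=\nu_{2k}$. The expectation of its left side is $v_{2k}-v_k$. Both barycenters are symmetric in $S_1,\dots,S_k$, so the expectation of its right side is $\E|m(\nu_k)-m(\nu_{2k})|^2+\sigma^{-2}\E\norm Q_F^2$. Hence
\[
\E\bigl(2|b|^2+\norm Q_F^2\bigr)\le2\sigma^2(v_{2k}-v_k)\le40\sigma^2V/\sqrt k ,
\]
where we used $v_{2k}\le V\le r_k$ and Lemma~\ref{lem:predict}. Lemma~\ref{lem:quad} and \eqref{eq:budget} now imply
\begin{align*}
|e_{2k}-e_k|&\le2\bigl(40Vk^{-1/2}\sigma^2H_{2k}\bigr)^{1/2}+2\sigma^2H_{2k}\\
&\le C\bigl(\varepsilon V+\varepsilon k^{1/4}\sqrt{V\Gamma}+\varepsilon^2k\Gamma+\varepsilon^2\sqrt k\,V\bigr).
\end{align*}
Let $M$ be a power of two, and sum over $k=1,2,4,\dots,M/2$. For a universal $C_1\ge1$,
\begin{equation}\label{eq:eM}
e_M\le C_1\bigl(\varepsilon V\log M+\varepsilon M^{1/4}\sqrt{V\Gamma}+\varepsilon^2M\Gamma+\varepsilon^2\sqrt M\,V\bigr).
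\end{equation}

\emph{Step 4: absorption.}
Choose the largest power of two $M$ with $C_1\varepsilon^2M\le1/4$. It exists when $\varepsilon_0$ is small, and it satisfies $M\ge1/(8C_1\varepsilon^2)$. By Young's inequality,
\[
C_1\varepsilon M^{1/4}\sqrt{V\Gamma}\le\Gamma/4+C_1^2\varepsilon^2\sqrt M\,V .
\]
Thus \eqref{eq:eM} gives $e_M\le\Gamma/2+C\delta V$. Lemma~\ref{lem:predict} gives $V-v_M\le C\varepsilon V$. It follows from \eqref{eq:identity} that $\Gamma/2+\rho_M\le C\delta V$, and then from \eqref{eq:budget} that $\sigma^2H_M\le C\delta V$.

This proves \eqref{eq:core} with $V$ in place of $D$ on the right. After decreasing $\varepsilon_0$, it implies $\Gamma\le V/2$. Hence $V\le2D$, which completes the proof.
\end{proof}

\subsection{Optimal value and Gaussian mixtures}

Choose a minimizer of $\GG$ that takes values $\omega^1,\dots,\omega^p$ with probabilities $c_1,\dots,c_p$, where $p\le n$. Define
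\begin{equation}\label{eq:mixture}
\widehat\nu=\sum_{l=1}^pc_l\,\nu_{\omega^l},\qquad
\widehat\beta=Z_0^{1/\theta}e^{-\hPsi/\tau_0}\,\widehat\nu .
\end{equation}

\begin{theorem}[Dimension-free convexification]\label{thm:main}
There is a universal constant $C$ such that, for all $d,n\ge1$, all positive weights, masses, and penalties, and all nondegenerate Gaussian inputs,
\begin{align}
\Psi_*&\le\Psi(\widehat\nu)\le\hPsi\le(1+C\delta)\,\Psi_*,\label{eq:mainPsi}\\
\FF_*&\le\FF(\widehat\beta)\le h(\hPsi)\le(1+C\delta)\,\FF_* .\label{eq:mainF}
\end{align}
If $n=2$, or if the covariances commute, the factor $1+C\delta$ can be replaced by $1+2\varepsilon+4\varepsilon^2$.
\end{theorem}

\begin{proof}
The first two inequalities in \eqref{eq:mainPsi} follow from Lemma~\ref{lem:posterior}(b). For $\varepsilon\le\varepsilon_0$, the third follows from \eqref{eq:gap} and Proposition~\ref{prop:core}, because $D\le\Psi_*$.

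The remaining cases need only two replicas. Let $P=\frac12\E W_2^2(\mu_{S_1},\mu_{S_2})$. Conditional independence gives $\E|X_1-X_2|^2=2\E|X-\E[X\mid Y]|^2\le2D$. Given $\bS_2$, pass from $\mu_{S_1}$ to $\mu_{S_2}$ through the conditional laws of $X_1$ and $X_2$. The triangle inequality and \eqref{eq:T2} yield
\[
\sqrt{2P}\le\sqrt{2D}+2\sigma\sqrt{2H_2}.
\]
Lemma~\ref{lem:replica} gives $H_2\le K+\iota_0$, so $D+\tau H_2\le\Psi_*$. Consequently,
\[
P\le D+4\varepsilon\sqrt{D\tau H_2}+4\varepsilon^2\tau H_2\le D+(2\varepsilon+4\varepsilon^2)\Psi_* .
\]
In general $V\le r_1\le2P$, and hence $\Gamma\le(1+4\varepsilon+8\varepsilon^2)\Psi_*$. This is at most $C\delta\Psi_*$ when $\varepsilon>\varepsilon_0$.

If $n=2$, the barycenters lie on the geodesic between the inputs. If the covariances commute, barycenters and distances are Euclidean in the coordinates $(m_i,B_i)$. In both cases $\VV(\omega)=\frac12\sum_{i,j}\omega_i\omega_jW_2^2(\mu_i,\mu_j)$. Thus $V=P$, which gives the improved factor.

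Finally, insert the mass of $\widehat\beta$ in \eqref{eq:profile} and use $\Psi(\widehat\nu)\le\hPsi$. This gives $\FF(\widehat\beta)\le h(\hPsi)$, and \eqref{eq:mainF} follows from \eqref{eq:h}.
\end{proof}

\subsection{The shape of exact barycenters}

The other three terms in \eqref{eq:core} locate the exact barycenter. It is close to the mixture of Wasserstein barycenters formed with its own local weights $\law(S\mid Y=y)$.

\begin{theorem}[Mixture structure]\label{thm:shape}
Assume $\varepsilon\le\varepsilon_0$ and $\Sigma_i\succeq\chi^{-1}\sigma^2\Id$ for all $i$, where $\chi\ge1$. Let $\nu_*$ be any minimizer of \eqref{eq:problem}, normalized to mass one. Then there is a random vector $\Omega\in\Delta_n$ such that
\[
\GG(\Omega)\le\hPsi+C\delta\Psi_*,\qquad
W_2^2\bigl(\nu_*,\E\nu_\Omega\bigr)\le C\sqrt\chi\,\delta\,\Psi_* .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:triple}, $\nu_*=\law(Y)$ for an optimal triple. Take $\Omega$ from \eqref{eq:Gamma}. The first bound follows from \eqref{eq:gap} and \eqref{eq:core}.

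Let $\widetilde Y=\mathsf t_{S_1}^{\nu_M}(\zeta_1)$. Lemma~\ref{lem:bary}(a) gives $T_i^{\nu_M}\succeq\chi^{-1/2}\Id$, so
\[
W_2^2\bigl(\nu_*,\law(\widetilde Y)\bigr)\le\sqrt\chi\,\rho_M .
\]
Given $\bS_M$, the map $\mathsf t_{S_1}^{\nu_M}$ is $\sigma$-Lipschitz and sends $\gamma$ to $\nu_M$. Talagrand's inequality and convexity of $W_2^2$ under mixing give
\[
W_2^2\bigl(\law(\widetilde Y),\E\nu_M\bigr)\le2\sigma^2H_M .
\]
Last, apply Lemma~\ref{lem:bary}(d) with $\omega=\widehat\omega_M$ and $\nu'=\nu_\Omega$. Since $\E W_2^2(\mu_{S_j},\nu_\Omega)=V$, we get
\[
W_2^2\bigl(\E\nu_M,\E\nu_\Omega\bigr)\le\E W_2^2(\nu_M,\nu_\Omega)\le\sqrt\chi\,(V-v_M).
\]
The triangle inequality and \eqref{eq:core} finish the proof.
\end{proof}

\subsection{Sharpness}

Consider two inputs with $\pi=(\frac12,\frac12)$ at distance $\ell=W_2(\mu_1,\mu_2)$. For $x\in[-1,1]$, write $\omega(x)=(\frac{1-x}2,\frac{1+x}2)$ and $\Lambda(x)=\KL(\omega(x)\mid\pi)$. Then
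\begin{equation}\label{eq:CW}
\frac{g(\omega(x))}{\tau_1}=\frac\varrho2(1-x^2)+\Lambda(x),\qquad \varrho=\frac{\ell^2}{2\tau_1}.
\end{equation}
This is the Curie--Weiss free energy. Its derivative is $\operatorname{artanh}x-\varrho x$. Its minimizers are therefore $\pm x_\varrho$, where $x_\varrho\in[0,1)$ is the largest solution of $x=\tanh(\varrho x)$. One has $x_\varrho>0$ exactly when $\varrho>1$. The term $\tau_0\KL(\E\Omega\mid\pi)$ vanishes only at mean $\pi$, so the unique minimizing law for $\GG$ gives equal probability to $\omega(x_\varrho)$ and $\omega(-x_\varrho)$.

\begin{proposition}\label{prop:sharp}
Let $d=1$, $\tau_0=\tau_1=1$, and take the inputs $\N(\pm1,\sigma^2)$ with unit masses and equal weights, so that $\varepsilon=\sigma$. There is $c>0$ such that, for all small $\varepsilon$,
\[
\hPsi\ge(1+c\varepsilon)\Psi_*,\qquad h(\hPsi)\ge(1+c\varepsilon)\FF_* .
\]
\end{proposition}

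\begin{proof}
Here $\varrho=2$. With $x=x_2\in(0,1)$, we have $\hPsi=1-x^2+\Lambda(x)$, which does not depend on $\sigma$. Let $S$ be a uniform sign and $\zeta$ an independent standard normal variable. Choose $z>0$ with $\mathbb P(|\zeta|<z)=x$, and put
\[
X=S+\sigma\zeta,\qquad Y=x\operatorname{sign}(\zeta+zS).
\]
Then $K=0$, $w=\pi$, and $\iota_0=\Lambda(x)$. Also $\E[SY]=x^2$ and $\E[\zeta Y]=2x\varphi(z)$, where $\varphi$ is the standard normal density. Hence
\[
\Psi_*\le\Jen=\hPsi-4x\varphi(z)\sigma+\sigma^2 .
\]
Both claims follow, since $h(t)=1-e^{-t}$ in this example.
\end{proof}

This lower bound concerns the formula $h(\hPsi)$. It does not exclude that the actual cost of a Gaussian mixture is closer to $\FF_*$.

\section{Gaussian restriction, splitting, and other regimes}\label{sec:conseq}

\subsection{The cost of the Gaussian restriction}

Let $\Psi_{\rm G}$ be the minimum of $\Psi$ over nondegenerate Gaussians. It is attained \cite[Theorem~3.8]{YZ}, and $h(\Psi_{\rm G})$ is the value of the restricted barycenter problem. Define the unconvexified counterpart of \eqref{eq:hat} by
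\[
\Psi_1=\min_{w\in\Delta_n}\bigl\{g(w)+\tau_0\KL(w\mid\pi)\bigr\}.
\]
Lemma~\ref{lem:posterior}(b), applied to constant $\Omega$, gives $\Psi_*\le\Psi_{\rm G}\le\Psi_1$. So for arbitrary means, the restricted barycenter is $(1+C\delta)$-optimal among all finite measures whenever $\Psi_1=\hPsi$. For a common mean there is a quantitative converse.

\begin{theorem}\label{thm:price}
Suppose that the inputs have a common mean. Then $\Psi_{\rm G}\le\Psi_1\le(1+4\varepsilon^2)\Psi_{\rm G}$. If, in addition, the $\mu_i$ are not all equal, then
\[
\frac1{1+4\varepsilon^2}\,\frac{\Psi_1}{\hPsi}\le\frac{\Psi_{\rm G}}{\Psi_*}\le(1+C\delta)\,\frac{\Psi_1}{\hPsi}.
\]
\end{theorem}

\begin{proof}
Take the common mean to be zero, and let $\nu=\N(m,\Sigma)$ be a restricted minimizer. By \cite[Lemma~2.3]{YZ}, each $\Ash(\mu_i,\nu)$ is a positive-definite quadratic form in $m$ plus a term independent of $m$. Thus $m=0$.

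We use the following facts from \cite[Theorems~2.1 and~3.11, Appendix~A]{YZ}. The optimal marginals in $\Ash(\mu_i,\nu)$ are nondegenerate Gaussians $p_i=\N(0,P_i)$ and $q_i=\N(0,Q_i)$. The matrix $\Sigma$ is a convex combination of the $Q_i$. If $O_i\succ0$ denotes the optimal map from $q_i$ to $p_i$, then $Q_i^{-1}=O_iP_i^{-1}O_i$ and
\[
P_i^{-1}=\Sigma_i^{-1}+\tfrac2{\tau_0}(\Id-O_i^{-1}),\qquad
Q_i^{-1}=\Sigma^{-1}+\tfrac2{\tau_1}(\Id-O_i).
\]
Suppose that $t=\norm\Sigma_{\rm op}>\sigma^2$. These equations and $O_i^2\succeq2O_i-\Id$ give
\[
Q_i^{-1}\succeq\sigma^{-2}\Id+\bigl(2\sigma^{-2}+\tfrac2{\tau_0}\bigr)(O_i-\Id),\qquad
Q_i^{-1}\succeq t^{-1}\Id-\tfrac2{\tau_1}(O_i-\Id).
\]
A convex combination with positive coefficients cancels $O_i-\Id$ and shows that $Q_i\prec t\,\Id$ for all $i$. This contradicts $\norm\Sigma_{\rm op}=t$. Hence $\Sigma\preceq\sigma^2\Id$.

We may now apply \eqref{eq:T2} to both $\mu_i$ and $\nu$. By the Cauchy--Schwarz inequality,
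\[
W_2^2(\mu_i,\nu)\le\Bigl(W_2(p_i,q_i)+\sigma\sqrt{2\KL(p_i\mid\mu_i)}+\sigma\sqrt{2\KL(q_i\mid\nu)}\Bigr)^2
\le(1+4\varepsilon^2)\Ash(\mu_i,\nu).
\]
Let $w$ attain the Gibbs formula for $\Psi(\nu)$. Then
\[
\Psi_1\le\sum_iw_iW_2^2(\mu_i,\nu)+s\KL(w\mid\pi)\le(1+4\varepsilon^2)\Psi_{\rm G}.
\]
If the $\mu_i$ are not all equal, $g$ is strictly positive on $\Delta_n$, so $\hPsi>0$. The ratio bounds then follow from \eqref{eq:mainPsi}.
\end{proof}

\subsection{A splitting transition}

\begin{theorem}\label{thm:split}
Consider a sequence of problems with two Gaussian inputs, $\pi=(\frac12,\frac12)$, and fixed $\theta$. The dimension may vary. Assume that $\Sigma_i\succeq\chi^{-1}\sigma^2\Id$ with $\chi$ fixed, that $\varepsilon\to0$, and that $\ell^2/(2\tau_1)\to\varrho\in(0,\infty)$, where $\ell=W_2(\mu_1,\mu_2)$. Then any normalized exact barycenters $\nu_*$ satisfy
\[
\frac1\ell\,W_2\Bigl(\nu_*,\ \tfrac12\nu_{\omega(x_\varrho)}+\tfrac12\nu_{\omega(-x_\varrho)}\Bigr)\longrightarrow0 .
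\]
The comparison measure is the Gaussian midpoint when $\varrho\le1$. When $\varrho>1$, it consists of two Gaussians at distance $x_\varrho\ell$ from each other.
\end{theorem}

\begin{proof}
Write the weights supplied by Theorem~\ref{thm:shape} as $\Omega=\omega(\xi)$. We have $\Psi_*\le\VV(\pi)=\ell^2/4=O(\tau_1)$. Hence $W_2(\nu_*,\E\nu_\Omega)=o(\ell)$, and $\law(\xi)$ minimizes $\GG/\tau_1$ up to $o(1)$.

By \eqref{eq:CW}, the functionals $\GG/\tau_1$ converge uniformly on the compact space $\mathcal P([-1,1])$. Their limit is continuous, and its unique minimizer gives equal mass to $\pm x_\varrho$. Thus $\law(\xi)$ converges to this minimizer weakly, and hence in $W_2$. The map $x\mapsto\nu_{\omega(x)}$ is a geodesic of speed $\ell/2$, so the conclusion follows by mixing optimal couplings.
\end{proof}

For example, take $\mu_1=\N(0,\Id)$ and $\mu_2=\N(0,4\,\Id)$ in $\R^d$, with equal masses and weights and $\tau_0=\tau_1=d/(2\varrho)$. Then $\ell^2=d$ and $\varepsilon^2=8\varrho/d$. For $\varrho>1$, the exact barycenter shape is within $o(\sqrt d)$ of the equal mixture of the two measures $\N(0,\frac14(3\pm x_\varrho)^2\Id)$. In this case $\Psi_1/\hPsi>1$ is independent of $d$, so by Theorem~\ref{thm:price} the Gaussian restriction loses a constant factor. For $\varrho\le1$ it is asymptotically lossless.

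\subsection{Separated inputs at all penalty scales}

\begin{corollary}\label{cor:all}
Fix $n\ge2$, $\pi$, and $\bar\tau_0,\bar\tau_1>0$, and let $\tau_j=\kappa\bar\tau_j$. Along any sequence of nondegenerate Gaussian inputs for which $\ell=\min_{i\ne j}W_2(\mu_i,\mu_j)$ satisfies $\ell/\sigma\to\infty$,
\[
\sup_{\kappa>0}\frac{\hPsi}{\Psi_*}\longrightarrow1,\qquad
\sup_{\kappa>0}\frac{\FF(\widehat\beta)}{\FF_*}\longrightarrow1 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:h}, it suffices to prove the first limit. Put $\kappa_1=\sigma\ell$. For $\kappa\ge\kappa_1$, we have $\varepsilon\to0$ uniformly, and Theorem~\ref{thm:main} applies.

Let $c_0>0$ be the minimum of $\bar\tau_1\E\KL(\Omega\mid\pi)+\bar\tau_0\KL(\E\Omega\mid\pi)$ over $\Omega$ supported on the vertices of $\Delta_n$. Since $\VV$ vanishes at the vertices, $\hPsi\le c_0\kappa$ for all $\kappa$. No measure is at distance less than $\ell/2$ from two inputs. Hence $\VV(\omega)\ge\frac{\ell^2}4(1-\max_i\omega_i)$.

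A minimizer of $\GG$ at $\kappa_1$ therefore satisfies $\E(1-\max_i\Omega_i)\le4c_0\sigma/\ell\to0$. Every weak limit of these laws is supported on the vertices, so $\hPsi(\kappa_1)/\kappa_1\to c_0$. By Theorem~\ref{thm:main}, $\Psi_*(\kappa_1)/\kappa_1\to c_0$ as well. Finally, \eqref{eq:J} shows that $\Psi_*(\kappa)/\kappa$ is nonincreasing in $\kappa$. Thus $\Psi_*(\kappa)\ge(c_0-o(1))\kappa$ uniformly for $\kappa\le\kappa_1$.
\end{proof}

\subsection{Non-Gaussian inputs}

If the error is allowed to depend on $n$, the replicas alone suffice.

\begin{proposition}\label{prop:T2}
Let $\mu_1,\dots,\mu_n\in\mathcal P_2(\R^d)$ each satisfy \eqref{eq:T2} with a constant $\sigma$. Then $\Psi_*\le\Psi(\widehat\nu)\le\hPsi$, and for every integer $M\ge1$,
\[
\hPsi^{1/2}\le\Bigl[\Bigl(1+\frac{2\sigma^2}{\tau_0}\Bigr)\Psi_*+\frac{\tau_1(n-1)}M\Bigr]^{1/2}+\sigma\sqrt{2(n-1)\log M}.
\]
In particular, if $\Psi_*^{(N)}$ is the optimal energy for the inputs $a_i\mu_i^{\otimes N}$ with penalties $N\tau_0,N\tau_1$, then $\Psi_*^{(N)}/N\to\hPsi$ as $N\to\infty$.
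\end{proposition}

\begin{proof}
The first assertion is Lemma~\ref{lem:posterior}(b). For the second, take an optimal triple and use $\widehat\omega_M$ as a competitor for $\GG$. Given $Y$, bounding relative entropy by the chi-square divergence gives $\E\KL(\widehat\omega_M\mid\Omega)\le(n-1)/M$. Since $\E[\widehat\omega_M\mid Y]=\Omega$, we obtain
\[
\hPsi\le\GG(\widehat\omega_M)\le v_M+\tau_1\iota_0+s\KL(w\mid\pi)+\tau_1(n-1)/M .
\]
Use $\law(Y\mid\bS_M)$ as a competitor in $\VV(\widehat\omega_M)$. Exchangeability, \eqref{eq:T2}, and \eqref{eq:H} give
\[
\sqrt{v_M}\le\sqrt D+\sigma\sqrt{2H_M}
\le\bigl[(1+2\sigma^2/\tau_0)(D+\tau_0K)\bigr]^{1/2}+\sigma\sqrt{2(n-1)\log M}.
\]
Combine these bounds by means of $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$.

For tensor powers, \eqref{eq:T2} holds with the same $\sigma$~\cite{Tal,GL}. The function $\VV$ is multiplied by $N$: product competitors give one inequality, and projection onto the factors gives the other. Hence $\hPsi$ is multiplied by $N$. Take $M=N$ and divide by $\sqrt N$.
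\end{proof}

\section{Conclusion and perspectives}

When the penalties dominate the largest input variance, the unrestricted KL-UOT barycenter problem for Gaussians reduces to a convexified problem on the simplex, with a relative error controlled by $\sigma^2/\tau$ alone. Gaussian barycenters remain the building blocks, but up to $n$ of them are mixed.

Three questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main} is needed for noncommuting covariances. We have not determined the best dependence on $\chi$ in Theorem~\ref{thm:shape}. Finally, when the penalties and some squared distances between inputs are both at most of order $\sigma^2$, our bounds do not identify the barycenter.

\begin{thebibliography}{99}\small

\bibitem{AC} M.~Agueh and G.~Carlier, Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43 (2011) 904--924.

\bibitem{AE} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an, A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.} 441 (2016) 744--762.

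\bibitem{AAV} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, Chaining mutual information and tightening generalization bounds. \emph{NeurIPS} (2018).

\bibitem{BJL} R.~Bhatia, T.~Jain, and Y.~Lim, On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37 (2019) 165--191.

\bibitem{BMS} M.~Bonafini, O.~Minevich, and B.~Schmitzer, Hellinger--Kantorovich barycenter between Dirac measures. \emph{ESAIM Control Optim. Calc. Var.} 29 (2023); arXiv:2206.11211.

\bibitem{CMRS} S.~Chewi, T.~Maunu, P.~Rigollet, and A.~J. Stromme, Gradient descent algorithms for Bures--Wasserstein barycenters. \emph{COLT} (2020).

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard, Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.} 87 (2018) 2563--2609.

\bibitem{CP} N.-P. Chung and M.-N. Phung, Barycenters in the Hellinger--Kantorovich space. \emph{Appl. Math. Optim.} 84 (2021) 1791--1820.

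\bibitem{DD} J.~Delon and A.~Desolneux, A Wasserstein-type distance in the space of Gaussian mixture models. \emph{SIAM J. Imaging Sci.} 13 (2020) 936--970.

\bibitem{FMS} G.~Friesecke, D.~Matthes, and B.~Schmitzer, Barycenters for the Hellinger--Kantorovich distance over $\R^d$. \emph{SIAM J. Math. Anal.} 53 (2021) 62--110.

\bibitem{GL} N.~Gozlan and C.~L\'eonard, Transport inequalities. A survey. \emph{Markov Process. Related Fields} 16 (2010) 635--736.

\bibitem{LM} B.~Laurent and P.~Massart, Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28 (2000) 1302--1338.

\bibitem{LPRS} T.~Le Gouic, Q.~Paris, P.~Rigollet, and A.~J. Stromme, Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25 (2023) 2229--2250.

\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211 (2018) 969--1117.

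\bibitem{Montanari} A.~Montanari, Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19 (2008) 385--403.

\bibitem{Nguyen} N.-H. Nguyen, D.~Le, H.-P. Nguyen, T.~Pham, and N.~Ho, On barycenter computation: semi-unbalanced optimal transport-based method on Gaussians. arXiv:2410.08117.

\bibitem{RT} P.~Raghavendra and N.~Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA} (2012).

\bibitem{Rose} K.~Rose, A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inform. Theory} 40 (1994) 1939--1952.

\bibitem{SS} S.~Shalev-Shwartz, Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4 (2012) 107--194.

\bibitem{Tal} M.~Talagrand, Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996) 587--600.

\bibitem{WW} H.~S. Witsenhausen and A.~D. Wyner, A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975) 493--501.

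\bibitem{YZpair} J.~Yang and Y.~Zhang, Closed forms for Gaussian Kullback--Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497.

\bibitem{YZhigh} J.~Yang and Y.~Zhang, High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport. arXiv:2608.26693.

\bibitem{YZ} J.~Yang and Y.~Zhang, Gaussian-restricted barycenters for KL-unbalanced optimal transport: variational theory and fixed-point convergence. arXiv:2609.02870.

\end{thebibliography}
\end{document}
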